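# Dependence Squares the Horizon in the Information Gain of Combinatorial Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the combinatorial bandit model of Accabi et al. (2018), the arms are divided into $C$ subsets, and the expected payoffs within each subset follow a Gaussian Process (GP). The model leaves open how the $C$ processes are related. We study the regret when their dependence is arbitrary. Let $\Gamma_n$ be the maximum information gain of $n$ observations, computed from the $C$ marginal kernels. Under independence, regret $\tilde{\mathcal O}(\sqrt{N\Gamma_N})$ is attainable in $N$ rounds. We prove that, under arbitrary dependence, regret $\tilde{\mathcal O}(\sqrt{N\Gamma_{N^c}})$ is attainable if and only if $c\ge2$. The upper bound holds in the sharper form $\tilde{\mathcal O}(\sqrt{N\Gamma_{N\Gamma_N}})$, for an algorithm that knows only the marginals. The lower bound holds with two subsets and additive rewards, even if the joint law is known. We also obtain matching rates, up to logarithms, for the linear, squared exponential and Matérn kernels.[^1]

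[^1]: $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\log(MN/\delta)$, where $M$ is the number of arms and $\delta$ is the failure probability.

## 1. Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly selects a feasible set of arms, called a *super-arm*, and sees a noisy payoff for each of its members (Chen et al., 2013). With many arms, learning is practical only if one arm is informative about others. For this reason, Accabi et al. (2018) introduced the GP-CMAB setting, which divides the arms into $C$ subsets and models each subset by a GP. Their GCB algorithm keeps one posterior per subset. In their main application, the subsets are the subcampaigns of an advertising campaign (Nuara et al., 2018).

This setting prescribes the law of each subset, but no joint law. The analysis of GCB tacitly treats the subsets as independent, since it computes the posterior of a subset from the data of that subset alone. Subcampaigns that advertise one product to overlapping audiences are unlikely to be independent, and their joint law is much harder to specify than their marginals. We therefore ask: *what regret can be guaranteed from the marginal GPs alone?*

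One might expect dependence to be harmless, because each marginal model remains correct. However, the observations from one subset influence which arms are played in another. If the subsets are dependent, these arms can be atypical in ways that the marginal posterior does not account for. The learner cannot always correct this by sampling elsewhere, since the other arms may be expensive.

We show that this effect can give GCB-UCB linear regret, and that it forces *every* policy to exceed the usual information-gain bound by a polynomial factor on some problems. We then propose the Rounded Combinatorial Bandit (RCB) algorithm, which limits the information that its sampling locations carry about the payoffs. RCB recovers the usual bound with the information gain evaluated at $N\Gamma_N\le N^2$ observations in place of $N$. The exponent $2$ cannot be reduced.

## 2. The GP-CMAB Setting with Dependent Subsets

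A set $\mathcal D$ of $M$ arms is the disjoint union of $\mathcal D_1,\dots,\mathcal D_C$. The expected payoff vector $\mu\in\mathbb R^{\mathcal D}$ is drawn once. Its restriction to $\mathcal D_i$ has law $GP(0,k_i)$, where $k_i$ is known and $k_i(a,a)\le1$. A *coupling* is any law of $\mu$ with these marginals. It need not be Gaussian.

In each of $N\ge2$ rounds, the learner selects $S_t$ from a known family $\mathcal S$ of non-empty sets of arms. For every $a\in S_t$, it sees $\mu(a)$ plus independent Gaussian noise, whose variance we fix to one. The expected reward is $r_\mu(S_t)$. The learner can evaluate $r_\eta(S)$ for any vector $\eta$, and this value depends only on the coordinates of $\eta$ in $S$. Rewards are *additive* if $r_\eta(S)=\sum_{a\in S}\eta(a)$. We retain the two assumptions of Accabi et al. (2018).

**Assumption 1 (Monotonicity)** *If $\eta\le\eta'$ coordinatewise, then $r_\eta(S)\le r_{\eta'}(S)$ for all $S\in\mathcal S$.*

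**Assumption 2 (Lipschitz continuity)** *For a known $\Lambda>0$ and all $S,\eta,\eta'$, we have $|r_\eta(S)-r_{\eta'}(S)|\le\Lambda\|\eta-\eta'\|_\infty$.*

Our oracle differs from theirs in that it can be required to include a given arm.

**Definition 1 (Anchored $(\alpha,\beta)$-Oracle)** *Let $\alpha,\beta\in(0,1]$. Given $\eta$ and an arm $a$ that lies in some super-arm, $\mathsf{Oracle}(\eta,a)$ returns a super-arm $S\ni a$. With probability at least $\beta$ over fresh internal randomness, $r_\eta(S)\ge\alpha\max_{S'\in\mathcal S:\,a\in S'}r_\eta(S')$.*

Enumeration provides such an oracle with $\alpha=\beta=1$, so our statistical conclusions need no oracle assumption. For additive rewards, an ordinary exact oracle can be anchored by adding a large constant to $\eta(a)$.

**Definition 2 (Pseudo-Regret)** *With $r^*_\mu:=\max_{S\in\mathcal S}r_\mu(S)$, the pseudo-regret is the random variable*
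$$\mathcal R_N:=\sum_{t=1}^N\big(\alpha r^*_\mu-r_\mu(S_t)\big)^+ .$$

Probabilities include the draw of $\mu$. All lower bounds take $\alpha=1$ and allow unlimited computation.

## 3. Gaussian Processes and Information Gain

Let $k$ be the kernel that equals $k_i$ within $\mathcal D_i$ and vanishes between different subsets. We use it for computation, although it need not be the covariance of $\mu$. For a list of arms $A$, possibly with repetitions, let $K_A$ be its Gram matrix. Define $\Gamma_n$ as
$$\max_{|A|=n}\tfrac12\log\det(I+K_A),$$
rounded up to a positive integer. Non-integer indices are also rounded up. The sequence $\Gamma_n$ is non-decreasing, $\Gamma_n\le n$, and $\Gamma_n\le1+\sum_i\gamma_{i,n}$, where $\gamma_{i,n}$ is the maximum information gain of $k_i$. Fischer's inequality gives $\Gamma_{jn}\le j\Gamma_n$ for positive integers $j,n$. We will also use the following standard bound for positive semidefinite matrices:
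$$K\preceq F+G\quad\Longrightarrow\quad\log\det(I+K)\le\operatorname{rank}(F)\log(1+\operatorname{tr}F)+\operatorname{tr}G.\tag{1}$$

Our benchmark is the rate $\tilde{\mathcal O}(\Lambda\sqrt{N\Gamma_N})$, which GCB-UCB with an exact oracle attains under independence. Indeed, its regret in a round is $\tilde{\mathcal O}(\Lambda)$ times the largest posterior standard deviation in $S_t$. The summation argument of Srinivas et al. (2010) then applies to the $N$ arms attaining these maxima.

For a positive integer $q$ and a list $X$, let $k_X(a):=(k(x,a))_{x\in X}$ and
$$w_a:=(K_X+q^{-1}I)^{-1}k_X(a),\qquad\sigma^2_{X,q}(a):=k(a,a)-w_a^{\mathsf T}k_X(a).$$
Given a set of arms $\mathcal A$, the procedure $\mathsf{Cover}(\mathcal A,q)$ starts from an empty $X$. As long as some $a\in\mathcal A$ has $\sigma^2_{X,q}(a)>1/q$, it appends the first such arm in a fixed order. It returns $X$ and the final weights $(w_a)_{a\in\mathcal A}$.

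**Lemma 1** *For a non-random set $\mathcal A$, the output of $\mathsf{Cover}(\mathcal A,q)$ has the following properties.*

1. *For $a\in\mathcal A$, we have $\|w_a\|_2\le1$. Under every coupling, $\mu(a)-w_a^{\mathsf T}\mu(X)$ is a centered Gaussian with variance at most $1/q$.*
2. *The list $X$ has no repetitions, and $j<3\Gamma_{jq}$ for $1\le j\le|X|$.*
3. *If $n\ge3q\Gamma_n$, then $|X|<3\Gamma_n$.*

## 4. The RCB Algorithm

RCB works in phases of increasing accuracy and keeps a shrinking set $\mathcal A_h$ of active arms. Let
$$B:=2\log(6MN/\delta),\qquad H:=\lceil\log_2N\rceil,\qquad\Delta_h:=\sqrt B\,2^{-h}.$$

**Algorithm 1: RCB** (stopped after $N$ rounds)

Let $\mathcal A_0$ be the union of all super-arms, $\ell_0\equiv-\Delta_0$, and $V_0=-\infty$. For $h=1,\dots,H$:

1. **Screen.** For each $a\in\mathcal A_{h-1}$, call $\mathsf{Oracle}(\ell_{h-1},a)$ a total of $\lceil B/\beta\rceil$ times. Let $S_h(a)$ be the best answer under $\ell_{h-1}$, with value $\mathrm{val}_h(a):=r_{\ell_{h-1}}(S_h(a))$. Set
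$$V_h:=\max\{V_{h-1},\max_a\mathrm{val}_h(a)\},\qquad\mathcal A_h:=\{a\in\mathcal A_{h-1}:\mathrm{val}_h(a)\ge V_h-12\Lambda\Delta_{h-1}\}.$$
2. **Design.** Compute
$$(Z_h,v):=\mathsf{Cover}(\mathcal D,4^h),\qquad P_h:=1+\sum_{j<h}|Z_j|,\qquad(X_h,w):=\mathsf{Cover}(\mathcal A_h,4^hP_h).$$
3. **Sample.** For each $x\in X_h$, play $S_h(x)$ for $4^h$ rounds, and let $\bar y(x)$ be the average payoff of $x$ in these rounds. Set $\hat\mu_h(a):=w_a^{\mathsf T}\bar y$ for $a\in\mathcal A_h$.
4. **Round.** Minimize $\max_{a\in\mathcal A_h}|v_a^{\mathsf T}\theta-\hat\mu_h(a)|$ over $\theta\in[-\Delta_0,\Delta_0]^{Z_h}$. Round each coordinate of the minimizer toward zero to a multiple of $\Delta_h/M$, obtaining $\theta_h$.
5. **Update.** Set $\ell_h(a):=v_a^{\mathsf T}\theta_h-6\Delta_h$ on $\mathcal A_h$, and $\ell_h:=\ell_{h-1}$ elsewhere.

In any remaining rounds, play the super-arm at which $V_H$ was attained.

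The two designs in Step 2 have different roles. The list $Z_h$ is non-random and only supplies coordinates in which $\mu$ can be described to accuracy $\Delta_h$. The list $X_h$ is the one that is sampled. After Step 4, the data affect later phases only through the discrete vector $\theta_h$. This bounds the number of possible active sets, and the factor $P_h$ pays for a union bound over them. The noise needs no such union bound, so $P_h$ does not multiply the number of plays in Step 3.

In total, RCB makes at most $MH\lceil B/\beta\rceil$ oracle calls and solves $H$ linear programs.

## 5. Finite-Time Regret Analysis

All proofs are in Appendix A. We begin with GCB-UCB. This algorithm gives the oracle the marginal posterior means plus $\sqrt{b_{i,n}}$ posterior standard deviations. Here $b_{i,n}=2\log(CN|\mathcal D_i|\pi_n/\delta)$, and $n$ counts the observations in $\mathcal D_i$.

**Theorem 1** *Fix $\delta$ and a polynomially bounded sequence $\pi_n\ge1$. For all large $N$, there is a problem with $C=3$, $M=\mathcal O(\log^2N)$, $\Lambda=100$ and a jointly Gaussian coupling on which GCB-UCB with an exact oracle has $\mathcal R_N\ge N-2$ with probability at least $0.9$.*

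On this problem the bound of Accabi et al. (2018) would be $\tilde{\mathcal O}(\sqrt N)$. Their guarantee therefore needs a hypothesis on the joint law. RCB needs none.

**Theorem 2** *Let $\delta\in(0,1)$. Under every coupling, with probability at least $1-\delta$, RCB satisfies, for all integers $n\ge1$,*
$$\mathcal R_N\le48\Lambda\sqrt B\left(2N\sqrt{\Gamma_n/n}+6H\sqrt{N\,\Gamma_{N\Gamma_n}}\right).$$
*In particular, $n=N$ gives $\mathcal R_N=\tilde{\mathcal O}\big(\Lambda\sqrt{N\,\Gamma_{N\Gamma_N}}\big)$.*

Suppose that $\Gamma_n=\mathcal O(n^\kappa)$ with $\kappa<1$. Taking $n=\lceil N^{(1-\kappa)/(1-\kappa+\kappa^2)}\rceil$ gives the regret exponent $\frac{1+\kappa^2}{2(1-\kappa+\kappa^2)}<1$. Thus the regret is sublinear throughout the range of $\kappa$ in which the benchmark is sublinear.

The next result shows that the larger index in Theorem 2 is necessary.

**Theorem 3** *Let $p$ exceed an absolute constant, and let $s$ and $N$ satisfy $1\le s\le\sqrt p$ and $N\ge ps^3\log^2(ps)$, all three being integers. There is a problem with $C=2$, $M\le4ps$, additive rewards and super-arms of size four such that*
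$$\Gamma_n\le1+2p\log(1+n)+\frac nN\,s^2\log^2(ps)\qquad\text{for all integers }n\ge1.$$
*Under a suitable coupling, every policy, even one that knows the coupling, has $\mathcal R_N\ge\sqrt{Nps}/40$ with probability at least $1/100$.*

Together, Theorems 2 and 3 give our main result.

**Corollary 1** *Fix $c\ge1$. A guarantee $\mathcal R_N=\tilde{\mathcal O}(\Lambda\sqrt{N\,\Gamma_{N^c}})$, holding with probability $1-\delta$ uniformly over all problems, couplings and $\delta$, is attainable if and only if $c\ge2$. The same is true with the index $N^c$ replaced by $N\Gamma_N^{c-1}$. Moreover, on some problems with $\Lambda=4$ and $\Gamma_N$ polynomially large in $N$, every policy has expected regret $\tilde\Omega(\Gamma_N^{3/4}\sqrt N)$.*

The kernels in Theorem 3 are specially constructed. For arbitrary kernels, dependence can force at least the benchmark rate.

**Theorem 4** *Suppose that the subsets come in pairs with identical kernel matrices, and that $\Gamma_N\ge20\log(1+N)$. There are a coupling and a family of super-arms of size two, with additive rewards, on which every policy has $\mathcal R_N\ge\frac1{70}\sqrt{N\Gamma_N/\log(1+N)}$ with probability at least $1/20$.*

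For linear and squared exponential kernels on a bounded domain of fixed dimension, $\gamma_{i,n}$ is polylogarithmic in $n$ (Srinivas et al., 2010). Theorem 2 then gives $\tilde{\mathcal O}(\Lambda\sqrt{CN})$ under every coupling. If $C\le N$ and each subset has an arm of unit variance, then $\Gamma_N=\Omega(C)$, so this rate is tight whenever Theorem 4 applies. For Matérn kernels, the tight rate is attained by running RCB on a finer partition.

**Theorem 5** *Let $2\le C\le N$. Suppose that every subset lies in a copy of $[0,1]^d$ and has the Matérn kernel of smoothness $\nu>0$, with $d$, $\nu$ and the lengthscale fixed. Under every coupling, with probability at least $1-\delta$, a variation of RCB has*
$$\mathcal R_N=\tilde{\mathcal O}\Big(\Lambda\,C^{\frac{\nu}{2\nu+d}}N^{\frac{\nu+d}{2\nu+d}}\Big).$$
*For even $C$ and large $N$, this worst-case rate is optimal up to logarithmic factors.*

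## 6. Related Works

The closest results are those of Nika et al. (2025) and Sandberg et al. (2025), who allow changing arm sets and assume one known GP over all arms. For super-arms of bounded size, Fischer's inequality turns their bounds into $\tilde{\mathcal O}(\sqrt{N\Gamma_N})$ for every *known Gaussian* coupling. Theorem 3 shows that no algorithm extends this to general couplings. For a single sufficiently smooth Matérn GP, Iwazaki (2025) obtains regret $\tilde{\mathcal O}(\sqrt N)$. Theorem 5 excludes this rate for two dependent ones. Degenne and Perchet (2016) consider dependence in the noise, whereas ours is in the expected payoffs.

RCB builds on phased elimination with uncertainty sampling (Bogunovic and Krause, 2021; Li and Scarlett, 2022), and the variance identity behind Lemma 1 is standard. One could instead treat a GP sample as a misspecified linear function, with dimension $\mathcal O(\Gamma_n)$ and error $\tilde{\mathcal O}(\sqrt{\Gamma_n/n})$. For single arms, the bound of Lattimore et al. (2020) then gives $\tilde{\mathcal O}(\sqrt{N\Gamma_n}+N\Gamma_n/\sqrt n)$. This already yields the index $N^2$ in that special case, but it is vacuous when $\Gamma_n$ grows like $\sqrt n$ or faster. The rounding step is what gives the index $N\Gamma_N$ and sublinear regret for every $\kappa<1$. Partitioning the domain of a Matérn kernel follows Janz et al. (2020).

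The proof of Theorem 3 uses the nearly orthogonal features of Du et al. (2020). Their approximation error is chosen adversarially. Ours must be exactly Gaussian and independent of the linear part, so we let a second subset determine where this error can be observed cheaply. We preserve the marginals by detailed balance (Hastings, 1970), and finish with the change-of-measure argument of Auer et al. (2002).

Outside the bandit literature, sampling locations that depend on the underlying field are known as preferential sampling (Diggle et al., 2010). Controlling adaptivity through description length comes from adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015). Worst-case couplings of given marginals are studied in stochastic optimization by Agrawal et al. (2012).

## 7. Conclusions

The marginal GPs are sufficient for learning in a GP-CMAB problem, but dependence among them has a cost. The information gain must be evaluated at $N^2$ observations, or more precisely at $N\Gamma_N$, and neither exponent can be lowered.

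Two questions remain open. In terms of $\Gamma_N$ alone, the worst-case regret lies between $\Gamma_N^{3/4}\sqrt N$ and $\Gamma_N\sqrt N$, where the upper bound uses $\Gamma_{N\Gamma_N}\le\Gamma_N^2$. We have not determined this exponent. We also do not know whether Theorem 2 can be attained efficiently with an approximation oracle that is not anchored.

## Appendix A. Proofs

We repeatedly use the bound $\mathbb P(|G|>u)\le e^{-u^2/2}$ for $G\sim\mathcal N(0,1)$.

### A.1 Proof of Theorem 1

Let $L:=2\lceil\log^2N\rceil$ and $\lambda:=\sqrt{2\log N}$. The subsets are
$$\mathcal D_1=\{1,\dots,L,x,z\},\qquad\mathcal D_2=\{1',\dots,L'\},\qquad\mathcal D_3=\{o\}.$$
The payoffs of $1,\dots,L,z,o$ are independent standard Gaussians. Set $\mu(j'):=-\mu(j)$ and $\mu(x):=L^{-1/2}\sum_{j\le L}\mu(j)$.

The super-arms are $\{x\}$, $\{o\}$, $\mathcal D_2$, and $S_J:=\{j,j':j\in J\}\cup\{z\}$ for each $J\subset\{1,\dots,L\}$ of size $L/2$. Their rewards are
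$$r_\mu(\{x\})=\mu(x)+3,\qquad r_\mu(\mathcal D_2)=100\Big(\frac1L\sum_j\mu(j')-0.8\lambda\Big),$$
$$r_\mu(\{o\})=0,\qquad r_\mu(S_J)=10\big(\mu(z)-0.8\lambda\big)+\frac{1}{10|J|}\sum_{j\in J}\mu(j').$$
These affine functions satisfy both assumptions with $\Lambda=100$.

Call the reward of a super-arm under the optimistic vector its *index*. For $n\le2L$, we have $\sqrt{b_{i,n}}=(1+o(1))\lambda$. The following statements hold with probability tending to one, and use the fact that all observations of the first two rounds are $\mathcal O(\sqrt{\log L})=o(\lambda)$.

In round 1, the indices of $\mathcal D_2$, $S_J$ and $\{x\}$ are asymptotic to $20\lambda$, $2.1\lambda$ and $\lambda$. Hence $\mathcal D_2$ is played, giving observations $y(j')$. Its posterior standard deviations fall to $1/\sqrt2<0.8$, so its index becomes negative.

In round 2, the algorithm therefore plays $S_J$, where $J$ contains the $L/2$ indices with the largest $y(j')$. Afterwards the index of $\mathcal D_2$ is still negative. Every super-arm containing $z$ has index at most $(10.1/\sqrt2-8+o(1))\lambda<0$.

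Given round 1, the observations $y(j)$ for $j\in J$ are independent, with mean $-y(j')/2$ and variance $3/2$. The average of $y(j')$ over $J$ tends to $2/\sqrt\pi$. The marginal posterior mean of $x$ is thus
$$\frac1{2\sqrt L}\sum_{j\in J}y(j)=-(1+o(1))\frac{\sqrt L}{4\sqrt\pi}.$$
Since $\lambda=o(\sqrt L)$, the index of $\{x\}$ is negative as well.

Playing $\{o\}$ changes none of these indices, so it is played in all remaining rounds. Each such round costs at least one when $\mu(x)\ge-2$, which has probability greater than $0.97$. ∎

### A.2 Proof of Theorem 2

**Proof of Lemma 1.** Since $k$ is block diagonal, $w_a$ is supported on the subset containing $a$. Thus $\mu(a)-w_a^{\mathsf T}\mu(X)$ involves a single GP, and it is centered Gaussian under every coupling. The equation $(K_X+q^{-1}I)w_a=k_X(a)$ gives
$$\sigma^2_{X,q}(a)=\operatorname{Var}\big(\mu(a)-w_a^{\mathsf T}\mu(X)\big)+q^{-1}\|w_a\|_2^2 .$$
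At termination the left side is at most $1/q$, which proves part 1.

An arm already in $X$ has $\sigma^2_{X,q}\le1/q$, so it is not appended again. Appending $a$ multiplies $\det(I+qK_X)$ by $1+q\sigma^2_{X,q}(a)>2$. This determinant equals $\det(I+K_A)$, where $A$ repeats $X$ exactly $q$ times. For the first $j$ arms we obtain $j\log2<2\Gamma_{jq}$, which proves part 2.

If $|X|\ge3\Gamma_n$, then $j=3\Gamma_n$ would satisfy $j<3\Gamma_{jq}\le3\Gamma_n$. This contradiction proves part 3. ∎

**The good event.** To define the events below, let the algorithm complete all $H$ phases, continuing past round $N$ if necessary. We require $\|\mu\|_\infty\le\Delta_0$ and, for each phase $h$:

- (a) $|\mu(a)-v_a^{\mathsf T}\mu(Z_h)|\le\Delta_h$ for all $a\in\mathcal D$;
- (b) $|\mu(a)-w_a^{\mathsf T}\mu(X_h)|\le\Delta_h$ for all $a\in\mathcal A_h$;
- (c) $|w_a^{\mathsf T}(\bar y-\mu(X_h))|\le\Delta_h$ for all $a\in\mathcal A_h$;
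- (d) for each $a\in\mathcal A_{h-1}$, at least one oracle call succeeds.

We claim that each of these $4H+1$ events fails with probability at most $Me^{-B/2}$.

For the bound on $\|\mu\|_\infty$, this follows from the Gaussian tail. For (a), it follows from Lemma 1. For (c), condition on $\mu$ and on everything preceding Step 3. The entries of $\bar y-\mu(X_h)$ are then independent $\mathcal N(0,4^{-h})$, and $\|w_a\|_2\le1$. For (d), use $(1-\beta)^{\lceil B/\beta\rceil}\le e^{-B}$.

For (b), the set $\mathcal A_h$ depends on $\mu$, so Lemma 1 does not apply directly. Fix the oracle's random seeds, one for each phase, arm and repetition. They are independent of $\mu$. By induction over the phases, $\mathcal A_h$ is then a function of $\theta_1,\dots,\theta_{h-1}$. Each coordinate of these vectors takes at most $1+2M2^H\le e^{B/2}$ values. Hence $\mathcal A_h$ belongs to a non-random family of at most $e^{B(P_h-1)/2}$ sets.

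For each set in this family and each of its arms, Lemma 1 bounds the probability of an error larger than $\Delta_h$ by
$$\exp(-\Delta_h^2\,4^hP_h/2)=e^{-BP_h/2}.$$
A union bound proves the claim for (b).

The total failure probability is at most $(4H+1)\delta/(6N)\le\delta$. From now on, assume that all these events hold.

**Accuracy.** By (b) and (c), $|\hat\mu_h-\mu|\le2\Delta_h$ on $\mathcal A_h$. The vector $\mu(Z_h)$ is feasible in Step 4, and by (a) its objective value is at most $3\Delta_h$. Rounding changes $v_a^{\mathsf T}\theta$ by at most $\|v_a\|_2\sqrt M\,\Delta_h/M\le\Delta_h$. Thus $|v_a^{\mathsf T}\theta_h-\mu(a)|\le6\Delta_h$ on $\mathcal A_h$. By induction, for $0\le h\le H$,
$$\ell_h\le\mu\ \text{ on }\mathcal D,\qquad\ell_h\ge\mu-12\Delta_h\ \text{ on }\mathcal A_h.\tag{2}$$

**Regret per round.** Let $S^*$ be an optimal super-arm. As long as $S^*\subseteq\mathcal A_{h-1}$, event (d), Equation (2) and Assumption 2 give
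$$\mathrm{val}_h(a)\ge\alpha\,r_{\ell_{h-1}}(S^*)\ge\alpha r^*_\mu-12\Lambda\Delta_{h-1}\qquad\text{for all }a\in S^*.$$
At the first phase in which an arm of $S^*$ is discarded, the screening rule therefore implies $V_h>\alpha r_\mu^*$. Since $V_h$ never decreases, $V_h\ge\alpha r^*_\mu-12\Lambda\Delta_{h-1}$ holds in every phase.

By Equation (2) and Assumption 1, each super-arm played in phase $h$ satisfies
$$r_\mu(S_h(x))\ge\mathrm{val}_h(x)\ge V_h-12\Lambda\Delta_{h-1}\ge\alpha r^*_\mu-48\Lambda\Delta_h .$$
The super-arm played after the last phase has reward at least $V_H$. If $N_h$ of the first $N$ rounds belong to phase $h$, then
$$\mathcal R_N\le48\Lambda\sqrt B\Big(\sum_{h=1}^HN_h2^{-h}+N2^{-H}\Big).\tag{3}$$

**Summation.** Fix $n$. A phase with $3\cdot4^h\Gamma_n>n$ has $2^{-h}<\sqrt{3\Gamma_n/n}$. Together, these phases contribute at most $N\sqrt{3\Gamma_n/n}$ to the sum in Equation (3).

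In any other phase, part 3 of Lemma 1 gives $P_h\le3H\Gamma_n$. Let $j:=\lceil N_h4^{-h}\rceil\le|X_h|$. If $j\ge2$, then $j4^h\le2N$, and part 2 of Lemma 1 gives
$$j\le3\Gamma_{j4^hP_h}\le3\Gamma_{6HN\Gamma_n}\le18H\,\Gamma_{N\Gamma_n}.$$
The final bound also holds if $j\le1$. Since $N_h2^{-h}\le\sqrt{N_h\,j}$ and $\sum_h\sqrt{N_h}\le\sqrt{HN}$, these phases contribute at most $H\sqrt{18N\Gamma_{N\Gamma_n}}$. Finally, $N2^{-H}\le1$. Substituting into Equation (3) proves the theorem. ∎

### A.3 Proof of Theorem 3 and Corollary 1

The first lemma shifts a Gaussian vector with constant probability while preserving its law exactly. Let $Z\sim\mathcal N(0,\Sigma)$ have density $f$, let $v$ be a fixed vector, and let $U$ be an independent uniform variable on $[0,1]$. Define
$$T(Z,v,U):=\begin{cases}1&\text{if }U\le\min\{\frac14,\frac{f(Z+v)}{2f(Z)}\},\\[2pt]-1&\text{if }U>1-\min\{\frac12,\frac{f(Z-v)}{4f(Z)}\},\\[2pt]0&\text{otherwise.}\end{cases}$$
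Call $(Z,v)$ *regular* if $f(Z+v)\ge f(Z)/2$. For a regular pair, $T=1$ exactly when $U\le1/4$.

**Lemma 2** *The vector $Z+T(Z,v,U)\,v$ has the same law as $Z$. Let $u^2:=v^{\mathsf T}\Sigma^{-1}v$, with $u\ge0$. The pair $(Z,v)$ is regular with probability at least $1/2$ if $u\le1$, and at least $1-e^{-1/(8u^2)}$ if $u\le1/2$.*

**Proof.** The density of the mass moving from $z$ to $z+v$ is $\min\{f(z)/4,f(z+v)/2\}$. The density of the mass moving back is the same, so the law is preserved. Moreover, $\log(f(Z+v)/f(Z))\sim\mathcal N(-u^2/2,u^2)$. Its mean exceeds $-\log2$ when $u\le1$, and does so by more than $1/2$ when $u\le1/2$. ∎

**Lemma 3** *Consider super-arms $(S_a)_{a\in\mathcal X}$, each labelled open or closed. Let $\mathcal G$ be a set of $m'\ge4$ open indices, and let $\Delta\in(0,1]$ and $\xi\ge0$. Suppose that fixed vectors $\mu^0$ and $(\mu^x)_{x\in\mathcal G}$ satisfy the following conditions.*

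1. *The restriction of $\mu^x-\mu^0$ to $S_a$ has Euclidean norm at most $\Delta$ if $a=x$, zero for any other open $a$, and at most $\xi$ for closed $a$.*
2. *Under $\mu^x$, the reward of $S_x$ exceeds that of every other open super-arm by at least $\Delta/2$, and that of every closed one by at least $1$.*
3. *$N\Delta^2\le m'/10$ and $N\Delta\xi^2\le1/10$.*

*If $x$ is uniform on $\mathcal G$ and $\mu=\mu^x$, then every policy has $\mathcal R_N\ge N\Delta/4$ with probability at least $1/2$.*

**Proof.** Modify the policy so that it switches permanently to a fixed open super-arm just before its number of closed plays would exceed $N\Delta$. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the modified interaction under $\mu^0$ and $\mu^x$, and let $n_x$ count its plays of $S_x$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\tfrac12\big(\Delta^2\,\mathbb E_0n_x+N\Delta\xi^2\big).$$
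The average of this bound over $\mathcal G$ is at most $1/10$. The events $\{n_x>N/2\}$ are disjoint, so the inequalities of Pinsker and Jensen give
$$\frac1{m'}\sum_{x\in\mathcal G}\mathbb P_x(n_x>N/2)\le\frac1{m'}+\sqrt{\frac1{20}}<\frac12 .$$
Run both policies with the same randomness, and suppose that $n_x\le N/2$. If the switch occurred, the original policy has regret greater than $N\Delta$. Otherwise the policies coincide, and the regret is at least $(N/2)(\Delta/2)$. ∎

**Parameters.** Set
$$m:=ps,\qquad\Delta:=\frac1{10}\sqrt{\frac mN},\qquad\rho:=2\sqrt{\frac{\log m}p},\qquad\epsilon:=6\Delta\rho\sqrt{s\log m}.$$
The hypotheses of the theorem imply
$$\Delta\le\frac1{10\log m},\qquad\epsilon^2=\frac{1.44\,s^2\log^2m}N,\qquad N\Delta(2\Delta\rho)^2\le0.016.\tag{4}$$
Since $s\le\sqrt p$, for large $p$ we also have $\rho\le1/4$ and $3\epsilon\sqrt{\log m}\le\Delta/4$.

Let $\mathcal X$ be a set of $m$ indices, divided into $p$ groups of size $s$. Choose unit vectors $\phi_a\in\mathbb R^p$, for $a\in\mathcal X$, such that $|\langle\phi_a,\phi_b\rangle|\le\rho$ whenever $a\ne b$. Such vectors exist: for random normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2/m^2$.

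The subset $\mathcal D_1$ contains each $a\in\mathcal X$, and one *gate* arm $e_j$ for each group $j$. The subset $\mathcal D_2$ contains copies $a'$ and $e_j'$. The super-arms are $S_a:=\{a,a',e_j,e'_j\}$, where $j$ is the group of $a$.

**The coupling.** Draw independently $\theta\sim\mathcal N(0,I_p/2)$, $\zeta\sim\mathcal N(0,\epsilon^2I_m)$, $g\sim\mathcal N(0,I_p)$, and uniform variables $U_0,\dots,U_p$. Denote this collection by $W$. Independently, draw $x$ uniformly from $\mathcal X$, and define
$$v^x(a):=-\Delta\langle\phi_a,\phi_x\rangle\,\mathbf 1\{a\ne x\}.$$
Write $\zeta_{[j]}$ and $v^x_{[j]}$ for the restrictions to group $j$. Let
$$T_0:=T(\theta,\Delta\phi_x,U_0),\qquad T_j:=T(\zeta_{[j]},v^x_{[j]},U_j),\qquad t_j:=T(g_j,1,U_j).$$
Note that $T_j$ and $t_j$ use the same uniform variable. For $a$ in group $j$, define $\mu=\mu^x$ by
$$\begin{aligned}\mu^x(a)&:=\langle\theta+T_0\Delta\phi_x,\phi_a\rangle+\zeta_a+T_jv^x(a),&\qquad\mu^x(e_j)&:=-g_j,\\ \mu^x(a')&:=-\langle\theta,\phi_a\rangle,&\mu^x(e_j')&:=g_j+t_j.\end{aligned}$$

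**The marginals.** Fix $x$. In $\mathcal D_1$, the linear part, the $p$ group residuals and the gates are functions of $(\theta,U_0)$, the pairs $(\zeta_{[j]},U_j)$, and $g$, respectively. They are therefore independent. By Lemma 2, the payoffs on $\mathcal D_1$ are centered Gaussian, with kernel $\frac12\langle\phi_a,\phi_b\rangle+\epsilon^2\mathbf 1\{a=b\}$ on $\mathcal X$ and independent standard gates.

In the same way, the payoffs on $\mathcal D_2$ are centered Gaussian, with kernel $\frac12\langle\phi_a,\phi_b\rangle$ and independent standard gates. Neither law depends on $x$, and all variances are at most one. Hence the construction is a valid coupling.

For any list of $n$ arms, $K_A$ is the sum of a positive semidefinite matrix of rank at most $4p$ and trace at most $n$, and one of trace at most $n\epsilon^2$. Equations (1) and (4) give the stated bound on $\Gamma_n$.

**The regret.** Call group $j$ and its indices *open* if $t_j=1$, and *closed* otherwise. An open group has $U_j\le1/4$. By Lemma 2, the groups are open independently, each with probability at least $1/8$. Let $\mathcal E$ be the event, determined by $W$, that:

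- $U_0\le1/4$;
- at least $p/10$ groups are open;
- $|\zeta_a|\le\Delta/4$ for all $a$;
- the pairs $(\theta,\Delta\phi_x)$ and $(\zeta_{[j]},v^x_{[j]})$ are regular for all $x$ and $j$.

For the pairs in the last condition, the parameter $u$ of Lemma 2 is at most $\max\{\sqrt2\Delta,\Delta\rho\sqrt s/\epsilon\}\le1/(6\sqrt{\log m})$. Each of these $m(p+1)$ pairs is thus irregular with probability at most $m^{-9/2}$. Each inequality in the third condition also fails with probability at most $m^{-9/2}$. The second condition holds with probability tending to one. Therefore $\mathbb P(\mathcal E)\ge1/5$ for large $p$.

Fix $W\in\mathcal E$, and let $\mathcal G$ be the set of open indices, so that $|\mathcal G|\ge m/10$. Obtain $\mu^0$ by replacing $T_0,\dots,T_p$ with zero and keeping the $t_j$. This vector does not depend on $x$, and it agrees with $\mu^x$ outside $\mathcal X$.

For $x\in\mathcal G$, we have $T_0=1$, and $T_j=1$ in every open group. Consequently,
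$$\mu^x(a)-\mu^0(a)=\Delta\langle\phi_a,\phi_x\rangle+T_jv^x(a)$$
equals $\Delta$ at $a=x$, vanishes at every other open $a$, and has absolute value at most $2\Delta\rho$ at closed $a$. The rewards are
$$r_{\mu^x}(S_a)=t_j+\zeta_a+\mu^x(a)-\mu^0(a).$$
This is at least $1+3\Delta/4$ at $x$, at most $1+\Delta/4$ at other open indices, and at most $3\Delta/4$ at closed ones.

Since $N\Delta^2=m/100$, Equation (4) shows that Lemma 3 applies with $\xi=2\Delta\rho$. Thus $\mathcal R_N\ge N\Delta/4=\sqrt{Nps}/40$ with probability at least $\frac15\cdot\frac1{10}\cdot\frac12=\frac1{100}$. ∎

**Proof of Corollary 1.** We have $N\Gamma_N^{c-1}\le N^c$, and both indices are at least $N\Gamma_N$ when $c\ge2$. Theorem 2 therefore gives both positive statements.

For $c<2$, choose $\eta\in(0,1/2)$ with $(c-1)(1+3\eta)<1-2\eta$. Apply Theorem 3 with $s=\lfloor p^\eta\rfloor$ and $N=\lceil ps^3\log^2(ps)\rceil$. For large $p$ we have $N^{c-1}s^2\le p$, so $\Gamma_{N^c}=\tilde{\mathcal O}(p)$. With probability at least $1/100$, the regret exceeds $\Lambda\sqrt{N\Gamma_{N^c}}$ by a factor $\tilde\Omega(p^{\eta/2})$. Since $M$ and $N$ are polynomial in $p$, this contradicts both guarantees at $\delta=1/200$.

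Finally, take $s=\lfloor\sqrt p\rfloor$ with the same formula for $N$. Then $\Gamma_N=\tilde{\mathcal O}(p)$, the gates give $\Gamma_N=\Omega(p)$, and the expected regret is $\Omega(p^{3/4}\sqrt N)$. ∎

### A.4 Proof of Theorem 4

Let $\mathcal D^+$ contain one subset from each pair, and write $a'$ for the twin of $a\in\mathcal D^+$. Let $\gamma$ be the unrounded maximum information gain of $N$ observations in $\mathcal D^+$. Then $\Gamma_N\le1+2\gamma$. Conditional variances below refer to the Gaussian law with covariance $k$.

Choose $X\subseteq\mathcal D^+$ to maximize $\det\big((N/\gamma)K_X\big)$, with the empty determinant equal to one. Removing an arm cannot increase this determinant. Hence each arm of $X$ has conditional variance at least $\gamma/N$ given the rest of $X$. Adding an arm cannot increase it either, so every arm of $\mathcal D^+$ has conditional variance at most $\gamma/N$ given $X$. Equation (1) now gives
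$$2\gamma\le|X|\log(1+N)+\gamma .$$
We can thus choose $\mathcal X\subseteq X$ of size $m:=\lfloor\gamma/\log(1+N)\rfloor$. The hypothesis on $\Gamma_N$ implies $m\ge9$ and $m\ge\Gamma_N/(3\log(1+N))$. Conditioning on fewer arms cannot reduce a variance, so $(K_{\mathcal X}^{-1})_{xx}\le N/\gamma\le N/m$ for $x\in\mathcal X$.

Let $\Delta:=\frac1{10}\sqrt{m/N}$, and let $\mathbf 1_x$ be the coordinate vector of $x$. Draw independently $Z\sim\mathcal N(0,K_{\mathcal X})$, a uniform $U$, and a uniform $x\in\mathcal X$. Set
$$\mu:=Z+T(Z,\Delta\mathbf 1_x,U)\,\Delta\mathbf 1_x\ \text{ on }\mathcal X,\qquad\mu:=-Z\ \text{ on the twins of }\mathcal X.$$
Extend $\mu$ within each subset by the Gaussian conditional law. By Lemma 2, this is a coupling. The super-arms are $\{a,a'\}$ for $a\in\mathcal X$, and their rewards are $T\Delta\,\mathbf 1\{a=x\}$.

Each pair $(Z,\Delta\mathbf 1_x)$ has $u\le1/10$, so it is irregular with probability at most $e^{-12}$. By Markov's inequality, with probability at least $1/5$ we have both $U\le1/4$ and at least $m/2$ regular indices. On this event, apply Lemma 3 with no closed super-arms, with $\mathcal G$ the set of regular indices, and with $\mu^0$ obtained by setting $T=0$. We conclude that $\mathcal R_N\ge\sqrt{Nm}/40$ with probability at least $\frac15\cdot\frac12\cdot\frac12$. The theorem follows because $40\sqrt3<70$. ∎

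### A.5 Proof of Theorem 5

**Upper bound.** Run RCB with three changes:

- use $H:=\lceil\frac\nu{2\nu+d}\log_2(2N/C)\rceil$ phases;
- replace every $P_h$ by $P:=\lceil c_1\log^{d+1}(MN)\rceil$, for a sufficiently large constant $c_1$;
- split each subset into cells of diameter at most $z$, chosen below, and treat each cell as a subset.

The last change is legitimate because the payoffs in each cell follow a GP and the coupling is arbitrary.

We first show that $\mathsf{Cover}(\mathcal A,q)$ places fewer than $P$ arms in any cell, for every $\mathcal A$ and every $q\le Q:=4^HP$. Fix a point $a_0$ of the cell. The spectral representation of the Matérn kernel gives $k(a,b)=\mathbb E[\psi_a\overline{\psi_b}]$, where $\psi_a:=\exp(\mathrm i\langle\omega,a-a_0\rangle)$. The spectral density is $\mathcal O(\|\omega\|^{-2\nu-d})$, so $\mathbb P(\|\omega\|>1/z)\le c_2z^{2\nu}$ for a constant $c_2$.

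Let $\psi_a^0$ be the Taylor polynomial of degree $J$ of this exponential, multiplied by $\mathbf 1\{\|\omega\|\le1/z\}$. These variables span a space of dimension at most $(J+1)^d$, and they satisfy
$$|\psi^0_a|\le2,\qquad\mathbb E|\psi_a-\psi_a^0|^2\le4^{-J}+c_2z^{2\nu}.$$
Choose $J:=\lceil\log_4(24Q)\rceil$ and $z:=(24c_2Q)^{-1/(2\nu)}$. The last bound is then at most $1/(12Q)$.

Suppose that $j$ arms are selected in the cell, with Gram matrix $K$. Then $K\preceq2F+2G$, where $F$ and $G$ are the Hermitian Gram matrices of $\psi^0$ and $\psi-\psi^0$. The determinant argument of Lemma 1 and Equation (1) give
$$j\log2\le\log\det(I+qK)\le(J+1)^d\log(1+8QM)+j/6 .$$
Thus $j\le2(J+1)^d\log(1+8QM)=\mathcal O(\log^{d+1}(MNP))$, which is less than $P$ when $c_1$ is large enough.

The error $\mu(a)-w_a^{\mathsf T}\mu(X_h)$ is a linear functional determined by $a$ and by the selected arms in its cell. There are at most $M(M+1)^{P-1}\le Me^{B(P-1)/2}$ possible choices. Every choice that $\mathsf{Cover}$ can return gives variance at most $1/(4^hP)$. Hence event (b) of Appendix A.2 again fails with probability at most $Me^{-B/2}$, and Equation (3) remains valid.

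The total number of cells is $\tilde{\mathcal O}(C2^{Hd/\nu})$, so $N_h=\tilde{\mathcal O}(C2^{Hd/\nu}4^h)$. Equation (3) gives
$$\mathcal R_N=\tilde{\mathcal O}\Big(\Lambda\big(C2^{H(1+d/\nu)}+N2^{-H}\big)\Big),$$
which is the claimed rate for our choice of $H$.

**Lower bound.** Let every subset be a grid of $\lfloor1/z\rfloor^d$ points with spacing $z:=(C/N)^{1/(2\nu+d)}$. The Matérn Gram matrix of points separated by at least $z\le1$ has smallest eigenvalue $\Omega(z^{2\nu})$ (Wendland, 2005, Theorem 12.3). A list of length $N$ can contain every arm $\lfloor z^{-2\nu}\rfloor$ times. Therefore
$$\Gamma_N=\Omega(Cz^{-d})=\Omega\Big(C^{\frac{2\nu}{2\nu+d}}N^{\frac d{2\nu+d}}\Big).$$
For large $N$, this exceeds $20\log(1+N)$, and Theorem 4 gives the matching lower bound. ∎
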